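# Deep ReLU Networks, Singular Perturbations and Circuit Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep ReLU networks resolve a one-dimensional boundary layer of width $\eta$ to accuracy $\varepsilon$ with a number of weights polynomial in $\log(1/\varepsilon)$ and $\log(1/\eta)$. We ask whether this robust exponential expressivity extends to linear convection–diffusion problems in several variables with fixed analytic or Gevrey data. For networks whose weights are at most exponential in their size, we prove that the question is equivalent to open problems in circuit complexity.

For periodic problems with nonnegative reaction coefficient, the property holds for all data if and only if $\mathsf{PSPACE}\subset\mathsf{P/poly}$. This is proved for Gevrey data of any order $\delta>1$ in every dimension $d\ge3$, and for analytic data in every dimension $d\ge d_0$, where $d_0$ is an absolute constant. The same equivalence holds in $H^1$ for the Dirichlet problem in a three-dimensional cube, with Gevrey data of order $\delta>1$ and divergence-free convection. For periodic problems with strictly positive reaction coefficient and $d\ge d_0$, the equivalent condition is $\mathsf{PP}\subset\mathsf{P/poly}$.

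In each case a single equation decides the question, and in the analytic cases its data are trigonometric polynomials. Unless the polynomial hierarchy collapses, robust exponential expressivity fails for these equations, even in $L^1$.

**Keywords:** Deep neural networks, singular perturbations, exponential convergence, Gevrey regularity, Boolean circuits

**Subject Classification:** 35B25, 41A25, 41A46, 65N30, 68Q17

## 1 Introduction

Exponential convergence for analytic data is a central feature of *hp*-finite element methods. For reaction–diffusion problems, and for convection–diffusion problems on an interval, the convergence is robust in the singular perturbation parameter [17, 18, 24]. Opschoor, Petersen and Schwab [20] showed that deep ReLU neural networks (NNs) reproduce exponential *hp*-rates in Sobolev norms. In particular, by [20, Theorem 5.15], a boundary layer of width $\eta$ is approximated with error exponentially small in $p$ by a NN of size $O(p^2+p\log(1/\eta))$. Later work improved the emulation of polynomials [21], and treated corner and edge singularities [16] and singularly perturbed two-point boundary value problems [22, 23].

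These results suggest a general principle: analytic or Gevrey data should lead to solutions which NNs express at a robust exponential rate. Convection–diffusion in several variables is a natural test. Layers may then be stretched and folded by the flow, which is costly for a mesh, whereas deep networks fold cheaply.

The usual lower bound techniques cannot refute the principle. Entropy arguments need a large class of functions, but fixed data give one solution for each $\eta$. Counting affine pieces does not help either, since $(\eta\varepsilon)^{-C}$ pieces always suffice and a NN of logarithmic size can have that many.

### Main Results

We consider, on the torus $\mathbb T^d$, the problem
$$\eta\,(u_\eta-\Delta u_\eta)-b\cdot\nabla u_\eta+c\,u_\eta=f,\qquad 0<\eta\le\tfrac12,\quad c\ge0. \tag{1.1}$$
The data $b,c,f$ do not depend on $\eta$. The term $\eta u_\eta$ ensures unique solvability in the absence of boundary conditions. We call the solutions *robustly expressible* if accuracy $\varepsilon$ is attained by ReLU NNs of size $M\le C\log^C(1/(\eta\varepsilon))$ with weights bounded by $2^M$.

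Each row of the following table is an equivalence. All problems in the row have robustly expressible solutions if and only if the stated inclusion holds.

| Problem | Data | Dimension | Equivalent to | Theorem |
|---|---|---|---|---|
| (1.1), $c\ge0$ | Gevrey, $\delta>1$ | $d\ge3$ | $\mathsf{PSPACE}\subset\mathsf{P/poly}$ | 4.7 |
| (1.1), $c\ge0$ | analytic | $d\ge d_0$ | $\mathsf{PSPACE}\subset\mathsf{P/poly}$ | 4.7 |
| Dirichlet problem in a cube, $\operatorname{div}b=0$, $c\ge0$ | Gevrey, $\delta>1$ | $d=3$ | $\mathsf{PSPACE}\subset\mathsf{P/poly}$ | 4.8 |
| (1.1), $c>0$ | analytic or Gevrey | $d\ge d_0$ | $\mathsf{PP}\subset\mathsf{P/poly}$ | 5.1 |

The error may be measured in $L^1$ or in $W^{1,\infty}$, and in the third row in $L^1$ or $H^1$. We do not compute the absolute constant $d_0$.

Either inclusion implies $\mathsf{NP}\subset\mathsf{P/poly}$, and hence the collapse of the polynomial hierarchy by the Karp–Lipton theorem [1]. The principle is therefore false under a standard assumption. Conversely, an unconditional counterexample would prove $\mathsf P\ne\mathsf{PSPACE}$.

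The lower bound is quantitative. If some language decidable in linear space needs circuits of exponential size, then for one three-dimensional equation pointwise accuracy $1/4$ already needs size $\eta^{-\gamma}$ along a sequence $\eta\to0$, for some $\gamma>0$ (Theorem 4.6). For $c>0$ the obstruction lies at accuracies that are powers of $\eta$. Exponential convergence in $L^\infty$ holds unconditionally down to $\varepsilon=\eta^\kappa$ (Proposition 3.5), and the hardness in Theorem 5.1 occurs at $\varepsilon=\eta^{\kappa'}$.

Several earlier results are related to ours. Integration and the Poisson problem are $\#\mathsf P$-hard for suitable polynomial-time computable data [11, 13]. Basic numerical tasks are also hard when the data are arbitrary NNs [10]. In these works the computation is encoded in fine structure of the data, and the hardness of integration disappears in Gevrey classes [12]. Vardi et al. [25] showed that NN lower bounds for general classes of efficiently computable functions would imply circuit lower bounds.

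We use the simulation of Turing machines by planar maps, due to Moore [19]. Its area-preserving form is due to Cardona, Miranda, Peralta-Salas and Presas [8], and polynomial Turing complete fields on high-dimensional spheres appear in [7]. The correspondence between precision and memory is known from [2, 3, 6]. The closest of these is [6], which determines, up to polynomial factors, the space complexity of invariant measures of noisy discrete-time systems. Section 5 uses Friedman's idea [11] of encoding a count in an integral, and a theorem of Bournez, Graça and Pouly [4, 5]. To our knowledge, the equivalences above are new, as are the conditional lower bounds for a fixed linear equation with analytic or Gevrey data.

### Outline

Section 2 relates NNs to circuits. Section 3 proves the upper bounds. Sections 4 and 5 construct the hard equations for $c\ge0$ and $c>0$, respectively. Section 6 lists the cases left open. Appendix A contains the planar realization of Turing machines.

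### Notation

We write $\mathbb T=\mathbb R/2\pi\mathbb Z$, $D=(-\pi,\pi)^d$ and $\varrho(t)=\max\{0,t\}$. The maximum norm of a vector is $|\cdot|$. Constants $C$, and polynomial bounds $\operatorname{poly}(\cdots)$, may change from line to line and depend only on the fixed data.

For $\delta\ge1$, the Gevrey class $\mathcal G^\delta$ consists of the functions with $|\partial^\alpha g|\le C^{|\alpha|_1+1}(\alpha!)^\delta$ for some $C$ and all $\alpha$. Thus $\mathcal G^1$ is the analytic class, and $\mathcal G^\delta$ contains cutoff functions when $\delta>1$. The flow of $b$ is $\varphi_t$.

## 2 Neural Networks and Boolean Circuits

We use the NNs of [20, Definition 2.1], whose realizations are alternating compositions of affine maps and the componentwise ReLU $\varrho$.

**Definition 2.1.** Let $\mathcal N_M$ be the set of realizations $D\to\mathbb R$ of ReLU NNs with at most $M$ neurons and at most $M$ nonzero weights and biases, all of modulus at most $2^M$. A family $(u_\eta)$ is *robustly expressible* in a norm on $D$ if, for all $\eta,\varepsilon\in(0,\frac12]$, there is $v\in\mathcal N_M$ with
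$$\|u_\eta-v\|\le\varepsilon,\qquad M\le\operatorname{poly}\big(\log(1/\varepsilon),\log(1/\eta)\big).$$

A *circuit* consists of binary AND gates and NOT gates. Circuits of size $S(k)$ *evaluate* a function $g$ if, for every $k$, a circuit of that size maps a sufficiently accurate binary approximation of $x$ to a number within $2^{-k}$ of $g(x)$. The class $\mathsf{P/poly}$ consists of the languages with circuits of polynomial size. We need two standard facts [1].

**(C1)** Some $\mathsf{PSPACE}$-complete language is decidable in linear space.

**(C2)** $\mathsf{PP}\subset\mathsf{P/poly}$ holds if and only if circuits of polynomial size can compute the number of inputs accepted by a given circuit. In that case, if a circuit of size $S$ computes numbers $a(x,y)$, then a circuit of size $\operatorname{poly}(S)$ computes $\sum_y a(x,y)$.

**Lemma 2.2.** *Every $v\in\mathcal N_M$ is evaluated by circuits of size $\operatorname{poly}(M,k)$.*

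*Proof.* There are at most $M$ layers, each with Lipschitz constant at most $M2^M$. All intermediate values and all error amplification factors are thus bounded by $2^{O(M^2)}$. Fixed-point arithmetic with $k+O(M^2)$ digits suffices. ∎

The next lemma recovers point values from an $L^1$ approximation.

**Lemma 2.3.** *Let the points $x_w\in[-2,2]^d$, $w\in\{0,1\}^n$, be computable to $k$ digits in time $\operatorname{poly}(n,k)$. Let $r,\tau\in(0,1]$, let $u$ be continuous, and suppose that $|u(x)-a_w|\le\tau$ whenever $|x-x_w|\le r$. If $v\in\mathcal N_M$ and*
$$\|u-v\|_{L^1(D)}\le\tau2^{-n}r^d,$$
*then a circuit of size $\operatorname{poly}(M,n,\log(1/\tau))$ computes $a_w$ from $w$ with error at most $3\tau$.*

*Proof.* The mean of $\sum_w|u-v|(x_w+\zeta)$ over $\zeta\in[0,r]^d$ is at most $\tau$. Hence one shift $\zeta$ satisfies $|v(x_w+\zeta)-a_w|\le2\tau$ for all $w$. Build sufficiently many digits of $\zeta$ into the circuit and apply Lemma 2.2. ∎

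In the other direction, NNs reproduce finite element functions on exponentially fine meshes exactly, provided that a small circuit supplies the nodal values. The splitting into subgrids below follows Yarotsky [26]. See [25] for a related simulation of circuits.

Divide $D$ into $2^{dL}$ equal cubes and take the Kuhn triangulation. A *Courant function* is continuous and affine on each simplex.

**Proposition 2.4.** *Suppose that a circuit of size $S$ computes the nodal values of a Courant function $v$, as $k$-digit fixed-point numbers, from the node indices. Then $v\in\mathcal N_M$ with $M\le\operatorname{poly}(S,L,k)$.*

*Proof.* Rescale so that the nodes are $z\in\{0,\dots,2^L\}^d$. The nodal basis consists of the translates of
$$\phi(y)=\varrho\big(1-\max\{0,y_1,\dots,y_d\}+\min\{0,y_1,\dots,y_d\}\big)\le\varrho(1-|y|).$$
For $\gamma\in\{0,1,2,3\}^d$, let $\psi_\gamma(y)=\sum_{z\in\gamma+4\mathbb Z^d}\phi(y-z)$. On the relevant range, $\omega(t)=\operatorname{dist}(t,4\mathbb Z)$ is a composition of $O(L)$ absolute values and affine maps. With $\omega$ acting componentwise,
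$$\psi_\gamma(y)=\min\big\{\phi(\omega(y-\gamma+\mathbf 1)-\mathbf 1),\ \varrho(1-|\omega(y-\gamma)|)\big\}.$$

If $\psi_\gamma(y)>0$, exactly one node $z=\gamma+4j$ satisfies $|y-z|<1$. Then $t=(y_i-\gamma_i+2)/4$ lies in $[j_i+\frac14,j_i+\frac34]$. The steps
$$\beta=\min\{1,\varrho(4(t-2^\nu))\},\qquad t\leftarrow t-2^\nu\beta,\qquad \nu=L-1,\dots,0,$$
return the binary digits of $j_i$. Feed the digits of $z$ into the circuit, with its gates realized as $1-a$ and $\varrho(a+a'-1)$.

The outputs $\beta_{\gamma,\nu}(y)$ lie in $[0,1]$ for every $y$. Where $\psi_\gamma(y)>0$, they are the exact digits of $v(z)$. If $\lambda_\nu$ are the signed place values of these digits, then
$$v(y)=\sum_\gamma\sum_\nu\lambda_\nu\min\{\psi_\gamma(y),\beta_{\gamma,\nu}(y)\}.$$
Arranging these operations in layers, by the calculus of [20, Section 2], increases their number at most polynomially. ∎

**Lemma 2.5.** *Every $g\in\mathcal G^\delta(\mathbb T^d)$ is evaluated by circuits of size $\operatorname{poly}(k)$. If $b\in\mathcal G^\delta$, then $(t,x)\mapsto\varphi_t(x)$, $0\le t\le T$, is evaluated by circuits of size $\operatorname{poly}(k,T)$.*

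*Proof.* The Fourier coefficients satisfy $|\hat g_j|\le C\exp(-|j|^{1/\delta}/C)$. It suffices to store $\operatorname{poly}(k)$ of them to $\operatorname{poly}(k)$ digits.

The flow of a Gevrey field is Gevrey in $(t,x)$ [14]. After a cutoff in $t$, with $\delta$ increased if necessary, the first assertion applies to $\varphi_t(x)-x$ for $0\le t\le1$. Longer times follow by composition, which amplifies errors by at most $Ce^{CT}$. ∎

## 3 ReLU Emulation of Solutions

In this section $b,c,f\in\mathcal G^\delta(\mathbb T^d)$, with arbitrary $\delta\ge1$ and $d\ge1$. The maximum principle gives $\|u_\eta\|_\infty\le\|f\|_\infty/\eta$. In the variable $x/\eta$, the equation multiplied by $\eta$ has principal part $-\Delta$ and uniformly smooth coefficients. Interior Schauder estimates therefore yield
$$\|u_\eta\|_{C^3}\le C\eta^{-4}. \tag{3.1}$$

Let $W$ be a standard Brownian motion, and put
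$$X_t=x+\int_0^tb(X_s)\,ds+\sqrt{2\eta}\,W_t,\qquad e_t=\exp\Big(-\int_0^t(c(X_s)+\eta)\,ds\Big).$$
The Feynman–Kac formula reads
$$u_\eta(x)=\mathbb E\Big[\int_0^Te_tf(X_t)\,dt+e_Tu_\eta(X_T)\Big]. \tag{3.2}$$
By the exponential maximal inequality, the event $E_T=\{\sup_{t\le T}\sqrt{2\eta}\,|W_t|\le\eta^{1/4}\}$ satisfies
$$\mathbb P(E_T^c)\le2d\exp\big(-\eta^{-1/2}/(4T)\big). \tag{3.3}$$

**Proposition 3.1.** *The solutions of (1.1) are robustly expressible in $W^{1,\infty}$ if and only if they are evaluated by circuits of size $\operatorname{poly}(k,\log(1/\eta))$.*

*Proof.* Necessity follows from Lemma 2.2. For sufficiency, compute the nodal values on the mesh of level $L$ with error $4^{-L}$. By (3.1), the resulting Courant function has $W^{1,\infty}$-error at most $C\eta^{-4}2^{-L}$. Apply Proposition 2.4. ∎

### 3.1 Nonnegative Reaction

The following lemma is the usual repeated squaring argument for space-bounded computation.

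**Lemma 3.2.** *Assume $\mathsf{PSPACE}\subset\mathsf{P/poly}$. Let $P$ be a square matrix of order at most $2^k$, with $\|P\|\le1-2^{-k}$ in the $\ell^2$ or $\ell^\infty$ operator norm, and let $|F|\le2^k$. Suppose that circuits of size $\operatorname{poly}(S,p)$ compute the entries of $P$ and $F$ to $p$ digits from their indices. Then a circuit of size $\operatorname{poly}(S,k)$ computes the entries of $(I-P)^{-1}F$ with error $2^{-k}$.*

*Proof.* Set $P_0=P$, $F_0=F$, $P_{j+1}=P_j^2$ and $F_{j+1}=F_j+P_jF_j$. Then $F_J=\sum_{i<2^J}P^iF$ is accurate enough for some $J=O(k)$. Each level amplifies rounding errors by at most $2^{O(k)}$, so $O(k^2)$ digits suffice.

One entry of $F_J$ can be computed by a recursion of depth $J$, in which each level stores a bounded number of indices and numbers. This algorithm runs in polynomial space when given the circuits for $P$ and $F$ as part of its input. By assumption, each of its output digits has a circuit of polynomial size. ∎

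**Theorem 3.3.** *If $\mathsf{PSPACE}\subset\mathsf{P/poly}$, then for all Gevrey data with $c\ge0$ the solutions of (1.1) are robustly expressible in $W^{1,\infty}$.*

*Proof.* On a periodic grid of width $h\le1$ with $h\|b\|_\infty\le2\eta$, consider the central difference scheme
$$(c(z)+\eta)U(z)+\sum_{i,\pm}\Big(\frac\eta{h^2}\pm\frac{b_i(z)}{2h}\Big)\big(U(z)-U(z\pm h\mathbf e_i)\big)=f(z).$$
Its weights are nonnegative, and its consistency error is at most $Ch\eta^{-4}$ by (3.1). The discrete maximum principle gives $|U-u_\eta|\le Ch\eta^{-5}$ at the nodes.

Dividing by the diagonal, we obtain $U=PU+F$ with $\|P\|_\infty\le2d/(2d+h^2)$. Lemma 2.5 supplies circuits for $P$ and $F$. Choose $h$ of order $2^{-k}\eta^5$, and apply Lemma 3.2 and Proposition 3.1. ∎

### 3.2 Positive Reaction

If $c>0$, only times of order $\log(1/\varepsilon)$ matter. We use this to write the solution as a short sum of integrals of logarithmic dimension. The expansion is a parametrix along the flow, in the spirit of [9].

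**Theorem 3.4.** *If $\mathsf{PP}\subset\mathsf{P/poly}$, then for all Gevrey data with $c>0$ the solutions of (1.1) are robustly expressible in $W^{1,\infty}$.*

*Proof.* Let $c_*=\min c$, $\mathcal A=\eta\Delta+b\cdot\nabla-c-\eta$ and $S_t=e^{t\mathcal A}$. On $C(\mathbb T^d)$ we have $\|S_t\|\le e^{-c_*t}$, and $u_\eta=\int_0^\infty S_tf\,dt$.

**Step 1.** Let $G$ be a standard Gaussian vector and $s=\sqrt{2\eta t}$. Define
$$H_t\psi(x)=\mathbb E\,\psi(x+sG),\qquad Q_tg=H_t(g\circ\varphi_t),\qquad R_t=(\mathcal A-\partial_t)Q_t.$$
For smooth $g$, the function $\psi=g\circ\varphi_t$ satisfies $\partial_t\psi=b\cdot\nabla\psi$. Hence
$$R_tg=b\cdot\nabla H_t\psi-H_t(b\cdot\nabla\psi)-(c+\eta)H_t\psi.$$
Gaussian integration by parts gives $R_tg(x)=\mathbb E[\omega(x,s,G)\,\psi(x+sG)]$, where
$$\omega(x,s,G)=\operatorname{div}b(x+sG)-G\cdot\frac{b(x+sG)-b(x)}s-c(x)-\eta.$$
Since $|\omega|\le C(1+|G|^2)$, we have $\|R_t\|\le\Lambda$ with $\Lambda$ independent of $t$ and $\eta$.

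**Step 2.** Duhamel's formula gives $S_t=Q_t+\int_0^tS_{t-r}R_r\,dr$. After $J$ iterations the remainder has norm at most $(\Lambda t)^J/J!$. Thus, for suitable $T,J=O(k)$, the value $u_\eta(x)$ differs by at most $2^{-k-1}$ from
$$\sum_{j<J}\ \int_{\substack{t_0,\dots,t_j\ge0\\t_0+\dots+t_j\le T}}\mathbb E\Big[f(y_{j+1})\prod_{i=1}^j\omega(y_i,s_i,G_i)\Big]\,dt_0\cdots dt_j. \tag{3.4}$$
Here the $G_i$ are independent, $s_i=\sqrt{2\eta t_i}$, $y_0=x$ and $y_{i+1}=\varphi_{t_i}(y_i+s_iG_i)$.

**Step 3.** Restricting to $|G_i|\le Ck$ changes (3.4) by at most $2^{-k-2}$. The difference quotient in $\omega$ equals $\int_0^1Db(x+\theta sG)G\,d\theta$. It follows that the integrand, including the Gaussian densities, has $C^{0,1/2}$-norm at most $2^{\operatorname{poly}(k)}$ on the restricted domain.

A midpoint sum with step $2^{-\operatorname{poly}(k)}$ therefore has error at most $2^{-k-3}$. This includes the cells cut by the boundary of the time simplex, whose total volume is at most $2^{\operatorname{poly}(k)}$ times the step.

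At the midpoints, $s_i\ge\sqrt\eta\,2^{-\operatorname{poly}(k)}$. By Lemma 2.5, a circuit of size $\operatorname{poly}(k,\log(1/\eta))$ computes each summand to the required accuracy from $x$ and the summation index. Now apply (C2) and Proposition 3.1. ∎

At accuracies above a power of $\eta$, no complexity assumption is needed.

**Proposition 3.5.** *For Gevrey data with $c>0$ there is $\kappa>0$ such that, whenever $\eta^\kappa\le\varepsilon\le\frac12$, some $v\in\mathcal N_M$ with $M\le\operatorname{poly}(\log(1/\varepsilon))$ satisfies $\|u_\eta-v\|_{L^\infty(D)}\le\varepsilon$.*

*Proof.* Put $g_t=\exp(-\int_0^tc\circ\varphi_s\,ds)$ and $u^T=\int_0^Tg_t\,f\circ\varphi_t\,dt$. Formula (3.2) and Gronwall's inequality give
$$\|u_\eta-u^T\|_\infty\le C\big(e^{-c_*T}+e^{CT}\sqrt\eta\big).$$
This is at most $\varepsilon/2$ for an integer $T=O(\log(1/\varepsilon))$, provided that $\kappa$ is small.

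The functions $u^1$ and $g_1$ are Gevrey, and $u^{j+1}=u^1+g_1\,u^j\circ\varphi_1$. Hence $u^T$ has Lipschitz constant at most $Ce^{CT}$ and is evaluated by circuits of size $\operatorname{poly}(k,T)$. Interpolate it and apply Proposition 2.4. ∎

## 4 Emulation of Space-Bounded Computation by Convection

Throughout this section, $\mathcal L\subset\{0,1\}^*$ is decidable in linear space. For a word $w$ of length $n\ge1$, we put $\ell_w=1$ if $w\in\mathcal L$ and $\ell_w=0$ otherwise.

### 4.1 From Approximate Trajectories to Solutions

We shall construct a flow that carries a point encoding $w$ into one of two absorbing regions. The outcome must survive exponentially small perturbations acting for an exponentially long time.

**Definition 4.1.** A smooth field $b$ and smooth functions $c_0,c_1\ge0$ *decide* $\mathcal L$ if there is $K\in\mathbb N$ with the following property. For each $w$ there are a time $1\le T_w\le2^{Kn}$ and a point $x_w\in[-2,2]^d$, computable as in Lemma 2.3, such that every $C^1$ path $Z$ with
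$$|Z(0)-x_w|\le2^{-Kn},\qquad|\dot Z-b(Z)|\le2^{-Kn}\ \text{ on }[0,T_w] \tag{4.1}$$
satisfies
$$\int_0^{T_w}c_{\ell_w}(Z)\,dt\ge4,\qquad\int_0^{T_w}c_{1-\ell_w}(Z)\,dt\le\frac1{20}. \tag{4.2}$$

**Lemma 4.2.** *Let $b,c_0,c_1$ decide $\mathcal L$, and put $c=c_0+c_1$ and $f=c_1$. There is $K'$ such that*
$$|u_\eta(x)-\ell_w|\le\tfrac18\qquad\text{for }\eta\le2^{-K'n}\text{ and }|x-x_w|\le2^{-Kn}.$$

*Proof.* The function $1-u_\eta$ solves (1.1) with right-hand side $c_0+\eta$, so $0\le u_\eta\le1$. Hence $U=|u_\eta-\ell_w|$ solves (1.1) with a right-hand side between $0$ and $c_{1-\ell_w}+\eta$. Apply (3.2) to $U$ with $T=T_w$. The expression in brackets never exceeds $1$.

On $E_T$, the path $Z=X-\sqrt{2\eta}\,W$ is $C^1$ and satisfies $|Z-X|\le\eta^{1/4}$ and $|\dot Z-b(Z)|\le C\eta^{1/4}$. For large $K'$ it satisfies (4.1). By (4.2), the bracket is then at most $\frac1{20}+e^{-4}+CT\eta^{1/4}$. Together with (3.3), this gives $U(x)\le\frac18$ for large $K'$. ∎

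Both of our flows are built from the following planar system.

**Proposition 4.3.** *There are an integer $m\ge2$, a number $\rho>0$ and a finite set $I$, together with the following objects for $i\in I$ and $j\in\mathbb Z/m\mathbb Z$:*

- *closed axis-parallel rectangles $K_{ij}\subset(-1,1)^2$ with nonempty interior, pairwise disjoint for each fixed $j$, some of which carry a label $0$ or $1$;*
- *affine fields $V_{ij}(y)=\operatorname{diag}(\lambda_{ij},-\lambda_{ij})y+\beta_{ij}$.*

*For every word $w$ there are an integer $1\le N\le2^{Cn}$, indices $i_0,\dots,i_{N-1}$ and a continuous path $y:[0,N]\to\mathbb R^2$ such that:*

*(a) On $[j,j+1]$, the path solves $\dot y=V_{i_jj}(y)$ and lies in $K_{i_jj}$, at distance at least $\rho$ from its boundary.*

*(b) The propagator of the linear part of this equation, between any two times in $[0,N]$, has norm at most $2^{Cn}$.*

*(c) At least one $K_{i_jj}$ has label $\ell_w$, and none has label $1-\ell_w$.*

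*(d) The point $y(0)$ is rational and computable from $w$ in polynomial time.*

The proof is in Appendix A. Property (b) replaces Gronwall's inequality, which would allow errors to grow by a factor $\exp(2^{Cn})$. Indeed, if $Y$ solves the equation in (a) with an additional forcing $e$, variation of constants gives
$$|Y(t)-y(t)|\le2^{Cn}\Big(|Y(0)-y(0)|+\int_0^t|e|\Big). \tag{4.3}$$
This bound is unaffected by a nondecreasing change of time.

### 4.2 An Incompressible Gevrey Flow in Three Dimensions

**Proposition 4.4.** *For every $\delta>1$, the language $\mathcal L$ is decided by data $b,c_0,c_1\in\mathcal G^\delta(\mathbb T^3)$ which are supported in $(-2,2)^2\times\mathbb T$ and satisfy $\operatorname{div}b=0$.*

*Proof.* All cutoffs are nonnegative and belong to $\mathcal G^\delta$. Let $\psi$ be $m$-periodic, vanish on $[1,m]$ and satisfy $\int_0^1\psi=1$. Put $\psi_j(z)=\psi(mz/2\pi-j)$.

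Let $\chi_{ij}=1$ near $K_{ij}$, with supports in $(-1,1)^2$ that are disjoint for fixed $j$. Let $\chi=1$ on $[-1,1]^2$, with support in $(-2,2)^2$. Write $V_{ij}=\nabla^\perp H_{ij}$ with polynomials $H_{ij}$, and define
$$b(y,z)=\Big(\sum_{i,j}\psi_j(z)\nabla^\perp(\chi_{ij}H_{ij})(y),\ \frac{2\pi}m\chi(y)\Big),$$
$$c_\ell(y,z)=5\sum_{K_{ij}\text{ has label }\ell}\psi_j(z)\chi_{ij}(y).$$
Then $\operatorname{div}b=0$. Take $x_w=(y(0),0)$ and $T_w=N$. On $[j,j+1]$, put $\tilde y(t)=y(j+\int_0^{t-j}\psi)$.

Let $Z=(Y,z)$ satisfy (4.1), and write $r=2^{-Kn}$. As long as $|Y-\tilde y|\le\rho$, we have $|mz/2\pi-t|\le CNr$. Consequently,
$$\dot Y=\psi(t-j)V_{i_jj}(Y)+O(Nr)\qquad\text{on }[j,j+1].$$
By (4.3), $|Y-\tilde y|\le2^{Cn}N^2r$. For large $K$ this is less than $\rho$, so the estimates hold on all of $[0,N]$.

Up to an error $O(N^2r)$, the integral of $c_\ell(Z)$ is five times the number of indices $j$ for which $K_{i_jj}$ has label $\ell$. Property (c) gives (4.2). ∎

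### 4.3 Trigonometric Polynomial Data

Analytic data admit no cutoffs. We replace them by additional variables that relax quickly to one of two values. The separation of time scales is itself stored in a coordinate, so that one field works for all $n$.

**Proposition 4.5.** *For some $d$, the language $\mathcal L$ is decided by trigonometric polynomials $b,c_0,c_1$ on $\mathbb T^d$.*

*Proof.* **Step 1: the data.** Under the substitution $y=\tan(x/2)$, the scalar equation $\dot y=\lambda y+\beta$ becomes $\dot x=\lambda\sin x+\beta(1+\cos x)$. Applied to both coordinates, this turns $V_{ij}$ into a trigonometric polynomial field $\tilde V_{ij}$ on $\mathbb T^2$.

The set $K_{ij}\times[2\pi j/m,2\pi(j+1)/m]$ becomes a product of three arcs in the variables $(x,z)\in\mathbb T^2\times\mathbb T$. Each arc has the form $\{g\ge0\}$, where $g=\cos(\cdot-a)-\cos a'$ has simple zeros. Introduce a variable $\vartheta_g\in\mathbb T$ for each arc, and one further variable $s\in\mathbb T$. Let $I_{ij}$ be the product of the three factors $(1+\sin\vartheta_g)/2$ belonging to $(i,j)$.

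The field $b$ is given by
$$\dot x=\sin^4s\sum_{i,j}I_{ij}\tilde V_{ij}(x),\qquad\dot z=\frac{2\pi}m\sin^4s,\qquad\dot s=0,$$
$$\dot\vartheta_g=g\cos\vartheta_g-\sin^2s\,\sin\vartheta_g.$$
We put $c_\ell=5\sin^4s\sum I_{ij}$, where the sum runs over the rectangles with label $\ell$.

The point $x_w$ has coordinates $x=2\arctan y(0)$, $z=0$, $\vartheta_g=0$ and $s=2^{-K_1n}$, with a large integer $K_1$. Set $\mu=\sin(2^{-K_1n})$ and $T_w=N\mu^{-4}\le\mu^{-5}$. Choose $K$ so that $2^{-Kn}\le\mu^{12}$.

Along a path satisfying (4.1), we have $|\sin s-\mu|\le2\mu^7$. The equations therefore hold with $\mu$ in place of $\sin s$, up to errors $O(\mu^7)$.

**Step 2: the switches.** We claim that, for $t\ge4\pi\mu^{-2}$,
$$|g|\ge\mu\text{ at time }t\quad\Longrightarrow\quad\Big|\frac{1+\sin\vartheta_g}2-\mathbf 1_{g>0}\Big|\le\mu\text{ at time }t. \tag{4.4}$$
The error in the equation for $\vartheta=\vartheta_g$ is at most $\mu^2/2$. Hence $\vartheta$ cannot leave $[-\pi/2,\pi/2]$.

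Suppose that $g\ge\mu$ at time $t$. Since $|\dot g|\le C\mu^4$, we have $g\ge\mu/2$ during the preceding interval of length $4\pi\mu^{-2}$. On this interval, $\dot\vartheta\ge\mu^2$ if $\cos\vartheta\ge5\mu$. If $\cos\vartheta<5\mu$ and $\vartheta<0$, then $\dot\vartheta\ge\mu^2/4$.

Thus $\dot\vartheta\ge\mu^2/4$ whenever $\vartheta\le\arccos(5\mu)$. It follows that $\vartheta(t)\ge\arccos(5\mu)$, which gives (4.4) for small $\mu$. The case $g\le-\mu$ is symmetric.

**Step 3: the slow variables.** Put $\tau=\mu^4t$ and $Y=\tan(x/2)$. Then $|mz/2\pi-\tau|\le C\mu^2$. Suppose that $|Y-y(\tau)|\le\rho/2$, and that $\tau\in[j,j+1]$ has distance at least $C\mu$ from the integers, with $C$ large.

All three functions $g$ belonging to $(i_j,j)$ are then at least $\mu$. For every other pair, at least one of them is at most $-\mu$. By (4.4), $I_{i_jj}=1+O(\mu)$, and all other products are $O(\mu)$. Hence
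$$\frac{dY}{d\tau}=V_{i_jj}(Y)+e(\tau),$$
where $e$ is bounded, and is $O(\mu)$ outside a set of length $O(\mu)$ in each unit interval.

By (4.3), $|Y-y|\le2^{Cn}N\mu$. This is less than $\rho/2$ for large $K_1$, so the estimates persist up to $\tau=N$. Up to $O(N\mu)$, the integral $\int c_\ell\,dt$ is again five times the number of visited rectangles with label $\ell$. This proves (4.2). ∎

Both propositions extend to every larger dimension, by adding coordinates on which the data do not depend and in which $b$ vanishes.

### 4.4 Lower Bounds and Equivalences

**Theorem 4.6.** *Let $\mathcal L$ be decidable in linear space. Take the data of Proposition 4.4 or 4.5, with $c=c_0+c_1$ and $f=c_1$. There is $K'\in\mathbb N$ with the following property. If $\eta=2^{-K'n}$ and $v\in\mathcal N_M$ satisfies*
$$\|u_\eta-v\|_{L^\infty(D)}\le\tfrac14\qquad\text{or}\qquad\|u_\eta-v\|_{L^1(D)}\le\eta,$$
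*then $\mathcal L\cap\{0,1\}^n$ has a circuit of size $\operatorname{poly}(M,n)$.*

*In particular, suppose that $\mathcal L$ needs circuits of size $2^{\gamma_0n}$ for some $\gamma_0>0$ and infinitely many $n$. Then there is $\gamma>0$ such that $M\ge\eta^{-\gamma}$ for all sufficiently large such $n$.*

*Proof.* In the first case, Lemma 4.2 gives $|v(x_w)-\ell_w|\le\frac38$. Evaluate $v(x_w)$ with error $\frac1{16}$ by Lemma 2.2, and round.

For the second case, increase $K'$ so that $\eta\le2^{-n-3-dKn}$. Apply Lemma 2.3 with $\tau=\frac18$ and $r=2^{-Kn}$, and round. ∎

Fix a language as in (C1). Let $d_0$ be the larger of its dimension in Proposition 4.5 and the dimension of the system (5.1) below.

**Theorem 4.7.** *Let $\delta>1$ and $d\ge3$, or let $\delta=1$ and $d\ge d_0$. The following are equivalent.*

*(i) For all data in $\mathcal G^\delta(\mathbb T^d)$ with $c\ge0$, the solutions of (1.1) are robustly expressible in $W^{1,\infty}$.*

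*(ii) The same holds in $L^1$.*

*(iii) $\mathsf{PSPACE}\subset\mathsf{P/poly}$.*

*Moreover, (iii) follows from robust expressibility in $L^1$ for one particular triple $(b,c,f)$. If $\delta>1$, this triple has $\operatorname{div}b=0$. If $\delta=1$, it consists of trigonometric polynomials.*

*Proof.* Theorem 3.3 shows that (iii) implies (i), and (i) clearly implies (ii). Apply Theorem 4.6 to the fixed $\mathsf{PSPACE}$-complete language. Robust expressibility with $\varepsilon=\eta=2^{-K'n}$ gives $M\le\operatorname{poly}(n)$, and hence (iii). ∎

The same result holds for the standard boundary value problem.

**Theorem 4.8.** *Let $d=3$ and $\delta>1$. Consider*
$$-\eta\Delta u_\eta-b\cdot\nabla u_\eta+cu_\eta=f\ \text{ in }D,\qquad u_\eta=0\ \text{ on }\partial D, \tag{4.5}$$
*with data of class $\mathcal G^\delta$ near $\overline D$, $\operatorname{div}b=0$ and $c\ge0$. Robust expressibility in $H^1$ for all such data is equivalent to $\mathsf{PSPACE}\subset\mathsf{P/poly}$. So is robust expressibility in $L^1$ for one particular triple of such data.*

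*Proof.* Assume the inclusion. The bilinear form has coercivity constant $\eta/C$ on $H^1_0(D)$. Since $D$ is convex, $\|u_\eta\|_{H^2}\le C\eta^{-2}$.

Use Courant elements of width $h\le\eta/C$, and replace the data on each element by their values at its barycentre. These values have small circuits by Lemma 2.5, applied after a cutoff and a rescaling. Strang's lemma bounds the $H^1$-error by $Ch\eta^{-3}$.

The stiffness matrix satisfies $\|A\|_2\le C_1$ and $\xi^\top A\xi\ge\lambda\|\xi\|_2^2$ with $\lambda=\eta h^3/C$. Thus $P=I-\lambda C_1^{-2}A$ satisfies $\|P\|_2^2\le1-\lambda^2/C_1^2$. Lemma 3.2 and Proposition 2.4 give the required NNs.

For the converse, consider
$$\Psi(y,z)=\big(\sqrt{3+y_1}\cos z,\ \sqrt{3+y_1}\sin z,\ y_2\big).$$
This is an analytic embedding of $[-2,2]^2\times\mathbb T$ into $D$ with constant Jacobian. Push the data of Proposition 4.4 forward by $\Psi$ and extend them by zero. They remain Gevrey, and the field remains divergence-free.

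Pulling a path back by $\Psi$ changes the tolerances in (4.1) by a constant factor. After increasing $K$, the new data therefore decide $\mathcal L$, and all paths satisfying (4.1) stay in $\Psi([-1,1]^2\times\mathbb T)$.

With $c=c_0+c_1$ and $f=c_1$, the maximum principle gives $0\le u_\eta\le1$. Repeat the proof of Lemma 4.2 without the reaction term $\eta$, stopping $X$ when it leaves $\Psi((-2,2)^2\times\mathbb T)$. On $E_T$ this does not happen before time $T$, so the same estimate results. Conclude as in Theorems 4.6 and 4.7. ∎

## 5 Emulation of Counting by Diffusion

A positive reaction coefficient suppresses the long trajectories of Section 4. The difficulty now comes from the expectation in (3.2). An unstable direction amplifies the noise, and the solution averages a short computation over exponentially many inputs.

**Theorem 5.1.** *Let $\delta\ge1$ and $d\ge d_0$. The following are equivalent.*

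*(i) For all data in $\mathcal G^\delta(\mathbb T^d)$ with $c>0$, the solutions of (1.1) are robustly expressible in $W^{1,\infty}$.*

*(ii) The same holds in $L^1$.*

*(iii) $\mathsf{PP}\subset\mathsf{P/poly}$.*

*Moreover, there are trigonometric polynomials $b,f$ and a number $\kappa'>0$ such that, with $c\equiv1$, the bound of Definition 2.1 in $L^1$ for $\varepsilon=\eta^{\kappa'}$ already implies (iii). The norm $\|b\|_{C^1}$ can be made smaller than any prescribed positive number.*

In particular, the hard equation can be taken to satisfy the usual coercivity condition $c+\frac12\operatorname{div}b\ge\frac12$.

### 5.1 A Gaussian Average Which Counts

Let $w\in\{0,1\}^n$ encode, possibly with padding, a circuit with at most $n$ inputs. Let $A_w\subset\{0,\dots,2^n-1\}$ be its set of accepted inputs, read as integers. For invalid encodings, put $A_w=\emptyset$. Membership in $A_w$ is decidable in polynomial time. The following is a Gaussian version of Friedman's construction [11].

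**Lemma 5.2.** *There is a polynomial-time computable, $1$-Lipschitz function $F:\mathbb R\to[0,\frac12]$ such that, for $n\ge2$ and a standard Gaussian $G$,*
$$\mathbb E\,F(\xi_w+2^{-3n}G)=\gamma_n\,\#A_w+O(2^{-8n}),\qquad\gamma_n=\frac{2^{-7n}}{\sqrt{2\pi}}.$$
*Here $\xi_w=2^{-n}+4^{-n}(\bar w+\frac12)$, and $\bar w$ is the integer with binary digits $w$.*

*Proof.* Put $h_n=2^{-5n}$ and
$$F(\xi)=\sum_{n\ge2}\ \sum_{w\in\{0,1\}^n}\ \sum_{j\in A_w}\varrho\big(h_n-|\xi-\xi_w-2jh_n|\big).$$
The open intervals of length $4^{-n}$ centred at the points $\xi_w$ are disjoint. The tents belonging to $w$ lie within $2^{1-4n}$ of $\xi_w$, so no two tents overlap. For accuracy $2^{-k}$ only the levels $n\le k$ matter, and at a dyadic point only one tent has to be tested. This proves the first assertions.

Each tent of level $n$ has area $h_n^2$. On the tents of $w$, the density of $\xi_w+2^{-3n}G$ equals $2^{3n}(2\pi)^{-1/2}(1+O(4^{-n}))$. Any other tent is reached only if $|G|\ge2^{n-1}$. Since $\#A_w\le2^n$, the formula follows. ∎

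We use the following result, in the time–space formulation of [4].

**Theorem 5.3** (Bournez, Graça and Pouly [4, 5])**.** *Let $\tilde F:[-2,2]\to\mathbb R$ be computable in polynomial time. There are polynomial maps $p,p_0$ and a polynomial $\Upsilon$ such that, for each $\xi\in[-2,2]$, the solution of $\dot y=p(y)$, $y(0)=p_0(\xi)$, exists for all $t\ge0$ and satisfies*
$$|y(t)|\le\Upsilon(t),\qquad|y_1(t)-\tilde F(\xi)|\le e^{-k}\quad\text{whenever }k\ge0,\ t\ge\Upsilon(k).$$

**Lemma 5.4.** *There are $d',q\in\mathbb N$ and a field $\mathcal P(\zeta,\xi)$, which is a trigonometric polynomial in $\zeta\in\mathbb T^{d'}$ and a polynomial in $\xi$, with the following property. For $|\xi|\le2$, the solution of $\dot{\bar\zeta}=\mathcal P(\bar\zeta,\xi)$, $\bar\zeta(0)=0$, satisfies*
$$|\sin\bar\zeta_1(t)-F(\xi)|\le C\exp(-t^{1/q}),\qquad t\ge0.$$

*Proof.* Apply Theorem 5.3 to $\tilde F=F/(1+\sqrt{1-F^2})$. Add a variable with $\dot v_1=y_1-v_1$ and $v_1(0)=0$. Then $v=(v_1,y-p_0(\xi))$ solves a polynomial system $\dot v=\tilde p(v,\xi)$ with $v(0)=0$. It grows at most polynomially, and $|v_1(t)-\tilde F(\xi)|\le C\exp(-t^\nu)$ for some $\nu>0$.

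Substitute $v_i=\tan(\zeta_i/2)=\sin\zeta_i/(1+\cos\zeta_i)$, and multiply the resulting field by $\prod_i(1+\cos\zeta_i)^{\deg\tilde p}$. This clears all denominators and changes only the speed along trajectories.

Since $1+\cos\zeta_i=2/(1+v_i^2)$, the old time $\tau$ satisfies $C^{-1}(1+\tau)^{-C}\le d\tau/dt\le C$. It therefore grows at least like a positive power of $t$. Finally, $\sin\zeta_1=2v_1/(1+v_1^2)$ is a Lipschitz function of $v_1$, and it equals $F$ when $v_1=\tilde F$. ∎

### 5.2 Proof of Theorem 5.1

By Theorem 3.4, it remains to construct the hard equation.

**Step 1: the data.** On $\mathbb T^{5+d'}$ we use the coordinates $(\alpha,\beta,\theta_1,\theta_2,\theta_3,\zeta)$. Put $s_i=(1-\cos\theta_i)/2$ and $\xi=\sin\alpha+\sin\beta$. Define $b$ by
$$\dot\alpha=20(1-s_1)\sin\alpha,\qquad\dot\beta=0,\qquad\dot\theta_i=\tfrac12\sin\theta_i,\qquad\dot\zeta=s_2\,\mathcal P(\zeta,\xi). \tag{5.1}$$
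Let $c$ be any positive integer, and put $f=s_3^{2c}\sin\zeta_1$.

The $\theta_i$ are timers. If $\theta_i(0)=2\arctan e^{-t_i/2}$, then along the flow
$$s_i(t)=\varsigma(t-t_i),\qquad\varsigma(t)=(1+e^{-t})^{-1}.$$
The first timer ends the amplification of $\alpha$, the second starts the computation, and the third switches on the source.

Let $n$ be large, and let $\Lambda\in\mathbb N$ be a Lipschitz constant of $\mathcal P$ in $\zeta$ for $|\xi|\le2$. Set
$$\rho=2^{-3n},\qquad R=4(9n)^q,\qquad P=(2\Lambda+3)R,$$
$$t_1=P,\qquad t_2=2P,\qquad t_3=2P+R,\qquad T=2P+2R\le3P.$$
The point $x_w$ has $\alpha=0$, $\beta=\arcsin\xi_w$, $\zeta=0$ and the timer values just described. Define
$$\Gamma(t)=\exp\Big(20\int_0^t(1-\varsigma(t'-P))\,dt'\Big)=\Big(\frac{1+e^P}{1+e^{P-t}}\Big)^{20},\qquad\varkappa^2=\int_0^T\Gamma^{-2}\,dt.$$
Both $\Gamma(T)e^{-20P}$ and $\varkappa$ lie between positive constants. Choose $\eta$ by
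$$\sqrt{2\eta}\,\Gamma(T)\,\varkappa=\rho.$$
Then $e^{-41P}\le\eta\le e^{-40P}$, and so $\log(1/\eta)\le\operatorname{poly}(n)$.

Start $X$ at any $x$ with $|x-x_w|\le\eta$, and denote its components by the same letters as the coordinates. On $E_T$, Gronwall's inequality for the timers gives
$$|s_i(t)-\varsigma(t-t_i)|\le C\eta^{1/4}e^{T/2}\le Ce^{-8P},\qquad t\le T. \tag{5.2}$$

**Step 2: amplification.** Let $\mathcal M_t=\varkappa^{-1}\int_0^t\Gamma^{-1}\,dW^\alpha$, where $W^\alpha$ is the noise in $\alpha$. Then $G=\mathcal M_T$ is standard Gaussian. The event $E'=\{\sup_{t\le T}|\mathcal M_t|\le n\}$ has probability at least $1-2e^{-n^2/2}$.

Lift $\alpha$ to $\mathbb R$ and put $a(t)=\Gamma(T)\alpha(t)/\Gamma(t)$, so that $|\alpha|\le|a|$. On $E_T$, variation of constants and (5.2) give
$$|a(t)-\rho\mathcal M_t|\le\Gamma(T)\eta+C\int_0^t(e^{-8P}+a^2)|a|\,dt'.$$
As long as $|a|\le2n\rho$, the right-hand side is at most $Cn^3T\rho^3<n\rho$. On $E_T\cap E'$ this bound therefore holds up to time $T$. Since $\beta$ stays within $2\eta^{1/4}$ of $\arcsin\xi_w$, we obtain
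$$\xi_*:=\xi(T)=\xi_w+\rho G+O(2^{-8n})\qquad\text{on }E_T\cap E'. \tag{5.3}$$

**Step 3: computation.** We argue pathwise on $E_T$. Integrating the equations for $\alpha$ and $\beta$ from $t$ to $T$, and using (5.2), gives $|\xi(t)-\xi_*|\le Ce^{P-t}$. Since $\varsigma(t-2P)\le e^{t-2P}$, the drift of $\zeta$ equals
$$\varsigma(t-2P)\,\mathcal P(\zeta,\xi_*)+O(e^{-P}).$$
Let $\tau(t)=\int_0^t\varsigma(t'-2P)\,dt'$, so that $\tau(T)\le2R+1$. Let $\bar\zeta$ be the solution in Lemma 5.4 with input $\xi_*$. Gronwall's inequality yields
$$|\zeta(t)-\bar\zeta(\tau(t))|\le CTe^{-P}e^{\Lambda(2R+1)}\le e^{-R},\qquad t\le T.$$
For $t\ge t_3-R/2$ we have $\tau(t)\ge R/4=(9n)^q$. Hence
$$\sin\zeta_1(t)=F(\xi_*)+O(e^{-9n}),\qquad t_3-R/2\le t\le T. \tag{5.4}$$

**Step 4: readout.** We have $u_\eta(x)=\mathbb E\,\mathcal J$, where $\mathcal J=\int_0^\infty e^{-(c+\eta)t}f(X_t)\,dt$. Put
$$\omega(t)=e^{-(c+\eta)t}\varsigma(t-t_3)^{2c},\qquad\Omega=\int_0^\infty\omega\,dt.$$
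Then $\omega(t)\le e^{-ct_3}e^{-c|t-t_3|}$ and $\Omega\ge C^{-1}e^{-ct_3}$. Times beyond $T$ contribute at most $C\Omega e^{-R}$ to $\mathcal J$.

As $\varsigma(t-t_3)\ge e^{-3P}/2$, estimate (5.2) gives the relative bound
$$s_3(t)^{2c}=\varsigma(t-t_3)^{2c}\big(1+O(e^{-5P})\big)\qquad\text{on }E_T,\quad t\le T.$$
Thus, on $E_T$, we have $|\mathcal J|\le C\Omega$, and times before $t_3-R/2$ contribute at most $C\Omega e^{-R/2}$. By (5.3), (5.4) and the Lipschitz continuity of $F$,
$$\mathcal J=\Omega\big(F(\xi_w+\rho G)+O(2^{-8n})\big)\qquad\text{on }E_T\cap E'.$$

The event $E_T\setminus E'$ contributes $O(\Omega e^{-n^2/2})$ to the expectation. On $E_T^c$ we use $|\mathcal J|\le1$. By (3.3), the probability of this event is doubly exponentially small in $P$, and hence less than $\Omega2^{-8n}$. Lemma 5.2 now gives, for all large $n$,
$$\big|u_\eta(x)-\Omega\gamma_n\,\#A_w\big|\le\tfrac18\Omega\gamma_n\qquad\text{whenever }|x-x_w|\le\eta. \tag{5.5}$$

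**Step 5: conclusion.** For a suitable constant $\kappa'$ we have $\eta^{\kappa'}\le\Omega\gamma_n2^{-n-3}\eta^d$. Suppose that some $v\in\mathcal N_M$ with $M\le\operatorname{poly}(\log(1/\eta))$ has $L^1$-error at most $\eta^{\kappa'}$.

By (5.5) and Lemma 2.3, a circuit of size $\operatorname{poly}(n)$ computes $\Omega\gamma_n\#A_w$ with error at most $\frac38\Omega\gamma_n$. The factor $\Omega\gamma_n$ depends only on $n$, so sufficiently many of its digits can be built into the circuit. Division and rounding give $\#A_w$. By (C2), $\mathsf{PP}\subset\mathsf{P/poly}$.

Finally, dividing (1.1) by $c$ gives the data $(b/c,1,f/c)$ and the parameter $\eta/c$. The integer $c$ was arbitrary and $b$ does not depend on it. This proves the remaining assertions. Larger dimensions are obtained by adding idle coordinates. ∎

**Remark 5.5.** The lower bounds use the ReLU architecture only through Lemma 2.2. They apply to every approximation format for which that lemma holds, for example to tanh networks with the same weight bound. Conversely, by Proposition 3.1, if any such format converges robustly and exponentially in $L^\infty$ for given Gevrey data in (1.1), then ReLU NNs do so in $W^{1,\infty}$, possibly with a different exponent.

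## 6 Conclusions and Further Directions

For the classes considered here, robust exponential expressivity is equivalent to $\mathsf{PSPACE}\subset\mathsf{P/poly}$ when the reaction coefficient may vanish, and to $\mathsf{PP}\subset\mathsf{P/poly}$ when it is positive. Unless the polynomial hierarchy collapses, smoothness of the data therefore does not suffice for an extension of the boundary layer estimates in [20] to all dimensions. Such an extension must also restrict the dynamics of the convection field.

Our lower bounds do not cover dimensions $d\le2$. For $3\le d<d_0$, we leave open both the case of analytic data and the case $c>0$. We have also not treated networks with unrestricted real weights, for which the proof of Lemma 2.2 does not apply.

## A Proof of Proposition 4.3

Step 1 is the Euler tour simulation of Lange, McKenzie and Tapp [15]. Step 2 is Moore's coding [19]. Step 3 is an explicit variant of the area-preserving extension in [8].

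**Step 1: a reversible local rule.** Choose a deterministic one-tape machine that decides $\mathcal L$ within the $n+2$ cells holding $w$ and two end markers. Every instruction moves the head by one cell. The machine starts in a nonterminal state and stops in state $q_{\ell_w}$, and no instruction starts from $q_0$ or $q_1$. Fill the rest of the tape with a new symbol $*$ which no instruction reads or writes. Let $\Sigma$ be the resulting alphabet.

A configuration is a pair $(q,a)$ with $a\in\Sigma^{\mathbb Z}$, indexed so that the head is at $0$. Join each configuration to its successor, if it has one.

In the connected component of the initial configuration, the symbols other than $*$ form a block of length $n+2$, and the head is on this block or next to it. The component thus has at most $2^{Cn}$ vertices. Each vertex has at most one outgoing edge, and the final configuration has none. Counting edges shows that the component is a tree, and that no other vertex in it has state $q_0$ or $q_1$.

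A half-edge at a vertex is identified by its *type*, which consists of an instruction and one of the tags "incoming" and "outgoing". The types present at $(q,a)$ depend only on $q,a_{-1},a_0,a_1$. Fix a cyclic order of all types. Let $\Theta$ act on half-edges by first crossing the edge and then passing to the next type present at the new vertex.

Both operations are bijections on the set of all half-edges, so $\Theta$ is a bijection. On the half-edges of a finite tree it is a single cycle, as one sees by removing a leaf and using induction. Starting from the outgoing half-edge of the initial configuration, it therefore reaches the final configuration within $2^{Cn}$ steps.

Write a half-edge as $(p,a)$, where $p$ records the state and the type. Prescribing $p$ and $a_{-2},\dots,a_2$ partitions the half-edges into finitely many cylinders, indexed by $i\in I$. On each cylinder, $\Theta$ performs one fixed rewriting and one head move $e_i\in\{-1,1\}$. Its image is a cylinder with prescribed cells $-2-e_i,\dots,2-e_i$. The images are disjoint because $\Theta$ is injective.

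**Step 2: planar coding.** Put $B=2\,\#\Sigma+1$, and identify $\Sigma$ with the digits $\{1,3,\dots,B-2\}$. Choose distinct even integers $o_p$, and encode $(p,a)$ by
$$\Big(o_p+\sum_{k\ge0}a_kB^{-k-1},\ \sum_{k\ge1}a_{-k}B^{-k}\Big).$$
The prescribed digits of a cylinder determine a closed rectangle with sides at most $1$. Since only odd digits occur, disjoint cylinders give disjoint rectangles. For the cylinders of Step 1, the encoded points have distance at least $B^{-5}$ from the boundary of their rectangle.

On the rectangle $R_i$ of the $i$-th cylinder, $\Theta$ is represented by an affine map $A_i$ with linear part $\operatorname{diag}(B^{e_i},B^{-e_i})$. The rectangles $R_i$ are pairwise disjoint, and so are the rectangles $A_iR_i$.

During the tour the head remains within $n+4$ cells. Every product of consecutive linear parts therefore has norm at most $B^{n+3}$, however many factors it contains.

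**Step 3: motion of the rectangles.** Let $z_i$ and $z_i'$ be the centres of $R_i$ and $A_iR_i$. Choose piecewise linear paths $\gamma_i$ from $z_i$ to $z_i'$, with rational break times, such that no two are at the same point at the same time. For example, move the points one at a time, first to auxiliary positions and then to their targets. Choose $\Lambda\ge1$ with $\Lambda|\gamma_i(t)-\gamma_k(t)|>2$ for all $t$ and $i\ne k$.

Move all rectangles simultaneously, in four stages:

1. Translate them so that their centres pass linearly from $z_i$ to $\Lambda z_i$.
2. Translate them along the paths $\Lambda\gamma_i$.
3. Apply $\operatorname{diag}(B^{e_it},B^{-e_it})$, $0\le t\le1$, about their centres.
4. Translate them so that their centres pass linearly from $\Lambda z_i'$ to $z_i'$.

Dilating the centres of disjoint axis-parallel rectangles keeps them disjoint, which covers stages 1 and 4. The choice of $\Lambda$ covers stages 2 and 3. The total motion of $R_i$ is $A_i$. Between consecutive break times it is generated by an affine field with diagonal, trace-free linear part.

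Divide the motion into $m$ equal steps whose endpoints include all break times. Let $K_{ij}$ be the smallest axis-parallel rectangle containing the set swept by $R_i$ in step $j$. The moving rectangles are uniformly separated, so for large $m$ the $K_{ij}$ are disjoint for fixed $j$. Give $K_{ij}$ the label $\ell$ if the machine state of cylinder $i$ is $q_\ell$.

Rescale time so that each step has length one, and rescale the plane by a power of two so that all rectangles lie in $(-1,1)^2$. Let $V_{ij}$ be the generating fields.

Let $y$ follow the encoded tour until it first reaches the final configuration, and then for $m$ further steps. Within one period of $m$ steps, distances are distorted by at most a factor $B$. The margin and the product bound from Step 2 therefore give (a) and (b). The uniqueness of the terminal state in the tree gives (c). The initial tape is eventually constant in both directions, which gives (d). ∎

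## References

[1] S. Arora and B. Barak. *Computational Complexity: A Modern Approach*. Cambridge University Press, 2009.

[2] E. Asarin and A. Bouajjani. Perturbed Turing machines and hybrid systems. In *Proc. 16th IEEE Symposium on Logic in Computer Science*, 2001.

[3] O. Bournez, R. Gozzi, D. S. Graça, and A. Pouly. A continuous characterization of PSPACE using polynomial ordinary differential equations. *J. Complexity*, 77, 2023.

[4] O. Bournez, D. S. Graça, and A. Pouly. Computing with polynomial ordinary differential equations. *J. Complexity*, 36, 2016.

[5] O. Bournez, D. S. Graça, and A. Pouly. Polynomial time corresponds to solutions of polynomial ordinary differential equations of polynomial length. *J. ACM*, 64(6), 2017.

[6] M. Braverman, C. Rojas, and J. Schneider. Tight space-noise tradeoffs in computing the ergodic measure. *Sb. Math.*, 208, 2017.

[7] R. Cardona, E. Miranda, and D. Peralta-Salas. Turing universality of the incompressible Euler equations and a conjecture of Moore. *Int. Math. Res. Not.*, 2022.

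[8] R. Cardona, E. Miranda, D. Peralta-Salas, and F. Presas. Constructing Turing complete Euler flows in dimension 3. *Proc. Natl. Acad. Sci. USA*, 118, 2021.

[9] F. Delarue and S. Menozzi. Density estimates for a random noise propagating through a chain of differential equations. *J. Funct. Anal.*, 259, 2010.

[10] M. Feischl, B. Grässle, and F. Zehetgruber. Computational math with neural networks is hard. arXiv:2505.17751, 2025.

[11] H. Friedman. The computational complexity of maximization and integration. *Adv. Math.*, 53, 1984.

[12] A. Kawamura, N. Müller, C. Rösnick, and M. Ziegler. Computational benefit of smoothness: Parameterized bit-complexity of numerical operators on analytic functions and Gevrey's hierarchy. *J. Complexity*, 31, 2015.

[13] A. Kawamura, F. Steinberg, and M. Ziegler. On the computational complexity of the Dirichlet problem for Poisson's equation. *Math. Structures Comput. Sci.*, 27, 2017.

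[14] H. Komatsu. Ultradifferentiability of solutions of ordinary differential equations. *Proc. Japan Acad. Ser. A*, 56, 1980.

[15] K.-J. Lange, P. McKenzie, and A. Tapp. Reversible space equals deterministic space. *J. Comput. System Sci.*, 60, 2000.

[16] C. Marcati, J. A. A. Opschoor, P. C. Petersen, and C. Schwab. Exponential ReLU neural network approximation rates for point and edge singularities. *Found. Comput. Math.*, 23, 2023.

[17] J. M. Melenk and C. Schwab. *hp* FEM for reaction-diffusion equations I: Robust exponential convergence. *SIAM J. Numer. Anal.*, 35, 1998.

[18] J. M. Melenk and C. Schwab. An *hp* finite element method for convection-diffusion problems in one dimension. *IMA J. Numer. Anal.*, 19, 1999.

[19] C. Moore. Generalized shifts: unpredictability and undecidability in dynamical systems. *Nonlinearity*, 4, 1991.

[20] J. A. A. Opschoor, P. C. Petersen, and C. Schwab. Deep ReLU networks and high-order finite element methods. Research Report 2019-07, Seminar for Applied Mathematics, ETH Zürich, revised December 2019.

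[21] J. A. A. Opschoor and C. Schwab. Deep ReLU networks and high-order finite element methods II: Chebyšev emulation. arXiv:2310.07261, 2023.

[22] J. A. A. Opschoor, C. Schwab, and C. Xenophontos. Neural networks for singular perturbations. arXiv:2401.06656, 2024.

[23] F. Rohner, C. Schwab, and C. Xenophontos. Neural networks for singular perturbations – finite regularity. arXiv:2605.14459, 2026.

[24] C. Schwab and M. Suri. The *p* and *hp* versions of the finite element method for problems with boundary layers. *Math. Comp.*, 65, 1996.

[25] G. Vardi, D. Reichman, T. Pitassi, and O. Shamir. Size and depth separation in approximating benign functions with neural networks. In *Proc. 34th Conference on Learning Theory*, 2021.

[26] D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In *Proc. 31st Conference on Learning Theory*, 2018.
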